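# A SHORT PROOF OF THE TWO-STATE LOWER BOUND FOR CONSTANT-STEP NATURAL POLICY GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent paper of Korea Superintelligence Labs computes the exact optimality gap of the $T$-th iterate of natural policy gradient (NPG) on a two-state, two-action process, for every horizon $H\ge2$, every constant step size $\eta\ge0$ and every $T\ge1$. We prove that theorem, on the same process and in the same range, in one paragraph. The only tool is the quotient of the update equations for the two actions. The construction and the cancellation behind it belong to the source; we dispense with its auxiliary logit iteration, its value recursions and its backward induction. The shortened argument also applies with an arbitrary two-action process in place of the source's bandits, and converts cumulative regret into a last-iterate gap. As a separate application, we obtain a three-state lower bound of order $\min\{H,H^2/T\}$ for every step size. This supplies the factor of $H$ that the source leaves open.

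## 1. Introduction

**1.1. The objects.** A *process* has finitely many states, two actions $a_0,a_1$, and layers $h=1,\dots,H$. Transitions and rewards may depend on the layer, and rewards lie in $[0,1]$. A policy $\pi$ assigns an action distribution $\pi^h(\cdot\mid s)$ to each layer and state. Its expected total reward from state $s$ at layer $h$ is $V^{\pi,h}(s)$, and $Q^{\pi,h}(s,a)$ is the same expectation when the first action is set to $a$. We put $V^{\star,h}(s)=\max_\pi V^{\pi,h}(s)$ and call $V^{\star,1}(s)-V^{\pi,1}(s)$ the *gap* of $\pi$ at $s$.

NPG with step size $\eta\ge 0$ starts from the uniform policy $\pi_0$ and sets

$$\pi_{t+1}^h(a\mid s)=\frac{\pi_t^h(a\mid s)\exp\big(\eta\,Q^{\pi_t,h}(s,a)\big)}{Z_t^h(s)},\tag{1}$$

where $Z_t^h(s)$ makes the two probabilities sum to one.

**1.2. The source, and its theorem.** For two actions and $\eta>0$, Barua and Khodadadian [2, Theorem 1] bound the gap of $\pi_T$, in every process and at every state, by

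$$\frac{H\log2}{\eta T}+\frac{H^2}{T}.\tag{2}$$

They ask whether the square is necessary. The source [1] gives a partial answer using a two-state process $A(H,\Delta)$ with start state $s_0$, which we recall in Section 3. Its parameter is chosen by

$$\sigma(x)=\frac1{1+e^x},\qquad S_T(\eta)=\sum_{t=0}^{T-1}\sigma(\eta t),\qquad \Delta_T=\frac{(H-1)S_T(\eta)}{T}.\tag{3}$$

**1.3. Results.** Our main purpose is a short proof of the following theorem. Its two corollaries then take a line each.

**Theorem 1.1** ([1, Theorem 1.1])**.** *For all $H\ge2$, $\eta\ge0$ and $T\ge1$, NPG on $A(H,\Delta_T)$ satisfies*

$$V^{\star,1}(s_0)-V^{\pi_T,1}(s_0)=\frac{(H-1)\sigma(\eta T)+\Delta_T}{2}\;\ge\;\frac{(H-1)S_T(\eta)}{2T}.$$

**Corollary 1.2** ([1, Corollary 1.2])**.** *This gap is at least $(H-1)/(4T)$.*

**Corollary 1.3** ([1, Corollary 1.3])**.** *If $\eta T\ge1$, this gap is at least $(H-1)/(8\eta T)$.*

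Section 5 applies the same argument to a different process and obtains a bound that is not in [1]. That section is not needed for Theorem 1.1.

**Theorem 1.4** (the square is necessary at every step size)**.** *Let $H\ge25$, $\eta\ge0$ and $T\ge1$, and put $k=\lfloor(H-1)/24\rfloor$. There is a process with three states, two actions and horizon $H$ in which the gap of $\pi_T$ at the start state is at least $\min\{k,k^2/T\}$.*

**1.4. What is simpler.** The proof in [1] introduces an iteration on logits and shows that it agrees with (1) (its Lemma 2.1). It finds the optimal value by backward induction (its Proposition 3.2). It then proceeds in five steps, with inductions on the iteration and on the layer.

We make three changes.

- We divide one update equation by the other. The normalizer cancels, so there is no second iteration to define and no equivalence to prove.
- We count missed rewards along a trajectory. This gives both the optimal value and the action values without a recursion over layers.
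- We use $\Delta_T$ as an average from the outset. The cancellation becomes the statement that a finite sequence has the same sum as the constant sequence equal to its mean. This is independent of the formula for the terms, which is why the proof extends to Section 5.

**1.5. What is not claimed.** The original proof is already elementary, and we do not claim a different mechanism for Theorem 1.1. Both proofs show that the first decision of $\pi_T$ is a fair coin. Remark 4.1 explains why this cannot be avoided: for $\eta>0$ it is equivalent to the theorem. The process and the choice of $\Delta_T$ are due to [1]. So are the informal descriptions of $\Delta_T$ as an average shortfall and of the first layer as a device that turns early regret into a late gap.

**1.6. Related work.** We know of no earlier proof of Theorem 1.1 other than that of [1]. The quotient in Section 2 is a standard identity for exponential weights [4]; for the identification of softmax NPG with that update, see [5]. A one-state lower bound for constant-step NPG appears in [6].

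The closest later result is that of Barua and Khodadadian [3, Theorem 1]. On a different family, with $A\ge2$ actions, they prove a gap of at least

$$\frac1{128}\min\Big\{H,\frac{H\log A}{\eta T}\Big\}.$$

This matches their upper bound at $\eta=1/H$. It tends to zero as $\eta\to\infty$, so it gives neither Corollary 1.2 nor Theorem 1.4.

Section 5 uses a chain along which improvement must travel backwards from the end. That idea is familiar from the discounted lower bounds of Johnson, Pike-Burke and Rebeschini [7] and of Li, Wei, Chi and Chen [8]. We are not aware of an earlier form of Theorem 1.4.

## 2. Preliminaries

Divide (1) for $a_1$ by (1) for $a_0$, and multiply the resulting equations over the first $t$ updates. All probabilities are positive and the initial odds are $1$, so

$$\frac{\pi_t^h(a_1\mid s)}{\pi_t^h(a_0\mid s)}=\exp\Big(\eta\sum_{i=0}^{t-1}\big[Q^{\pi_i,h}(s,a_1)-Q^{\pi_i,h}(s,a_0)\big]\Big).\tag{4}$$

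## 3. The two-state family

**Definition 3.1** ([1])**.** Let $n=H-1\ge1$ and $0\le\Delta\le n$. The process $A(H,\Delta)$ has states $0$ and $1$ and starts at $s_0=0$.

- In state $0$ at layer $1$, both actions pay $0$. Action $a_0$ stays in state $0$, and $a_1$ moves to state $1$.
- In state $0$ at each of the $n$ later layers, $a_0$ pays $1$ and $a_1$ pays $0$. Both stay in state $0$.
- State $1$ is absorbing and pays $1-\Delta/n$ per layer under either action.

The choice $\Delta=\Delta_T$ is allowed because $0\le\sigma\le1$.

## 4. The exact gap, and its two corollaries

*Proof of Theorem 1.1.* No trajectory from $s_0$ earns more than $n=H-1$, and always playing $a_0$ earns $n$. The gap is therefore the expected *loss*, meaning $n$ minus the total reward. In state $0$ at a layer $h\ge2$, the two actions have the same successor and $a_1$ pays one less. By (4), $\pi_t$ misses that layer's reward with odds $e^{-\eta t}$, that is, with probability $\sigma(\eta t)$. Hence, under $\pi_t$,

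$$\text{opening with }a_0\text{ loses }g_t:=n\,\sigma(\eta t)\text{ in expectation},\qquad\text{opening with }a_1\text{ loses }\Delta_T.$$

By (3), $\Delta_T$ is the mean of $g_0,\dots,g_{T-1}$. The two openings thus have the same total action value over $t<T$, and (4) says that $\pi_T$ chooses them with equal probability. Its gap is $(g_T+\Delta_T)/2\ge\Delta_T/2$, as asserted. $\square$

*Proof of Corollaries 1.2 and 1.3.* The first follows from $S_T(\eta)\ge\sigma(0)=1/2$. For the second, $\sigma$ is positive and decreasing and $T\ge1/\eta$, so

$$S_T(\eta)\ge\int_0^{1/\eta}\sigma(\eta u)\,du\ge\frac{\sigma(1)}{\eta}>\frac1{4\eta}.\qquad\square$$

**Remark 4.1** (the coin flip is forced)**.** Write $q=\pi_T^1(a_1\mid s_0)$. Whatever the value of $q$, the gap equals $(1-q)g_T+q\Delta_T$. For $\eta>0$ the sequence $g_t$ strictly decreases, so $\Delta_T>g_T$. The identity of Theorem 1.1 then holds if and only if $q=1/2$.

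## 5. The same argument supplies the missing factor of H

The last three sentences of the proof of Theorem 1.1 need only that the second opening loses the mean of the $g_t$. We record this for a general process.

**Proposition 5.1** (from regret to gap)**.** *Fix $\eta\ge0$ and $T\ge1$. Let $B$ be a process of horizon $n\ge1$, let $g_t$ be the gap of its $t$-th NPG iterate at a state $s$, and put $\bar g=\frac1T\sum_{t<T}g_t$. There is a process with one more state and one more layer in which the $T$-th iterate has gap exactly $(g_T+\bar g)/2$ at $s$.*

*Proof.* Let $v$ be the optimal value of $B$ at $s$, so that $0\le\bar g\le v\le n$. Place $B$ on layers $2,\dots,n+1$, and add an absorbing state paying $(v-\bar g)/n$ on each of them. At layer $1$ all rewards are $0$; from any old state, $a_0$ leads to $s$ and $a_1$ leads to the new state.

No trajectory leaves the copy of $B$, so NPG produces the same iterates on it as on $B$. The optimal value at $s$ is still $v$, and the two openings have action values $v-g_t$ and $v-\bar g$. Their sums over $t<T$ agree, so by (4) the $T$-th iterate chooses each with probability $1/2$. $\square$

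It remains to find a process whose gap stays of order $H$ for order $H$ iterations.

**Lemma 5.2** (a slow ladder)**.** *For each integer $k\ge1$ there is a two-state process of horizon $24k$ in which, for every $\eta\ge0$ and $0\le t<k$, the gap of $\pi_t$ at state $0$ is at least $2k$.*

*Proof.* Put $m=16k$. Call the first $8k$ layers *rungs*, and number them $8k,\dots,1$ in the order visited. On a rung, in state $0$, action $a_0$ pays $0$ and stays, while $a_1$ pays $1$ and moves to state $1$. State $1$ is absorbing and pays $1$ on every rung. On the last $m$ layers the state does not change; state $0$ pays $1$ and state $1$ pays $0$. Thus leaving state $0$ at rung $j$ earns $j$, and never leaving earns the optimal value $m$.

Write the value of $\pi_t$ in state $0$ at rung $j$ as $j+x_t^j$, and set $x_t^0=m$. Then $x_t^j\le m$. The action values at rung $j$ are $j-1+x_t^{j-1}$ for staying and $j$ for leaving. If $c_t^j$ is the probability of staying, it follows that

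$$x_t^j=c_t^j\,\big(x_t^{j-1}-1\big).\tag{5}$$

Let $b_t=\binom{2m+t-1}{t}$. Pascal's rule gives, for $t\ge1$,

$$\sum_{i<t}b_i=\binom{2m+t-1}{t-1}=\frac{t\,b_t}{2m}.\tag{6}$$

We prove by induction on $j$ that

$$x_t^j\le m\,b_t\,2^{-j}\qquad\text{for all }t\ge0.\tag{7}$$

For $j=0$ this holds because $b_t\ge1$. For $j\ge1$ there are two cases.

If $c_t^j\le1/2$, then (5) and the induction hypothesis give $x_t^j\le c_t^j\,m\,b_t2^{1-j}\le m\,b_t2^{-j}$.

If $c_t^j>1/2$, then (4) forces $t\ge1$ and $\sum_{i<t}(x_i^{j-1}-1)>0$. By the induction hypothesis and (6),

$$t<\sum_{i<t}x_i^{j-1}\le m\,2^{1-j}\sum_{i<t}b_i=t\,b_t\,2^{-j}.$$

Hence $b_t2^{-j}>1$, and (7) follows from $x_t^j\le m$.

Now let $t<k$. By (6) and the bound $\binom Nk\le(eN/k)^k$,

$$b_t\le\sum_{i\le k}b_i=\binom{33k}{k}\le(33e)^k<96^k.$$

So (7) gives $x_t^{8k}\le16k\,(96/256)^k\le6k$, and the gap $m-8k-x_t^{8k}$ is at least $2k$. $\square$

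*Proof of Theorem 1.4.* Extend the ladder to horizon $H-1$ by appending layers with zero rewards, and apply Proposition 5.1. The resulting process has three states. Since every $g_t$ is nonnegative, its gap is at least

$$\frac{\bar g}{2}\ge\frac{2k\min\{k,T\}}{2T}=\min\Big\{k,\frac{k^2}T\Big\}.\qquad\square$$

Following [1], let $\mathcal G_2(H,\eta,T)$ denote the supremum of the gap of $\pi_T$ over all two-action processes of horizon $H$ and all start states.

**Corollary 5.3.** *For $H\ge2$, $\eta>0$ and $T\ge1$, with absolute implied constants,*

$$\mathcal G_2(H,\eta,T)=\Theta\Big(\min\Big\{H,\ \frac H{\eta T}+\frac{H^2}T\Big\}\Big).$$

*Proof.* The upper bound is (2) together with the trivial bound $H$. For the lower bound, $\min\{H,a+b\}\le\min\{H,a\}+\min\{H,b\}$ for $a,b\ge0$, so we may treat the two terms separately.

A gap of order $\min\{H,H/(\eta T)\}$ comes from Corollary 1.3 when $\eta T\ge1$. When $\eta T<1$ it comes from Theorem 1.1, because then $\sigma(\eta t)>1/4$ for all $t\le T$.

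A gap of order $\min\{H,H^2/T\}$ comes from Theorem 1.4 when $H\ge25$, because then $k\ge H/48$. When $H\le24$ it comes from Corollary 1.2. $\square$

## 6. What remains

Section 6.1 of [1] cautions that quadratic cumulative regret would not by itself decide the question of [2]. Proposition 5.1 shows that it does once the process may depend on $\eta$ and $T$, as $A(H,\Delta_T)$ already does. Corollary 5.3 therefore determines the worst case for two actions up to constants. We have not tried to optimize those constants or to reduce the three states of Theorem 1.4 to two.

## 7. Verification

The proofs above have not been machine-checked, and the Lean development reported in [1] does not cover them. They use no computer calculation and no lemma of [1]. The only imported theorem is (2), which enters only the upper bound of Corollary 5.3. To check Theorem 1.1 it suffices to read (1), (3), (4), Definition 3.1 and the first proof of Section 4.
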